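# Which matrices can noise mend? A two-sided smoothed analysis of the robust null space property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M\in\mathbb R^{m\times n}$ be an arbitrary matrix, with no bound on its entries, and let $G$ be a standard Gaussian matrix. For $m=o(n)$ we determine, up to a constant factor, the largest order at which $M+G$ has the $\ell_2$-robust null space property. The answer involves two terms. One measures how robustly the seed $M$ already has the property. The other is the $\ell_1$-cost of fitting pure noise with the columns of $M$. The underlying estimate is a two-sided Kashin–Garnaev–Gluskin theorem for Gaussian matrices with an arbitrary mean. It is accurate within a factor $5+o(1)$ for every seed, and within $1+o(1)$ whenever the noise improves the seed by more than a constant factor. For $m\le n^{1-\varepsilon}$, the same answer holds for heavy-tailed noise, up to polylogarithmic factors.

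## 1. Introduction

**Synopsis.** Aigner-Horev, Hefetz and Trushkin [1] proved that adding a random matrix $R$ to a fixed *seed* $M$ yields a good compressed sensing matrix, provided that the seed is small, either entrywise or in a localised Frobenius norm. Conditions of this kind depend only on the absolute values of the entries of $M$, and they give no credit to a seed that is good to begin with.

We ask for the answer seed by seed. *Given $M$, what is the largest order at which $M+R$ has the robust null space property?* In particular, can a mediocre seed and an insufficient amount of noise achieve together what neither achieves alone, as happens for randomly perturbed graphs [3]? Our findings, stated precisely in Section 1.1, are as follows.

1. For Gaussian noise, a deterministic formula gives the order for every seed, up to a constant factor.
2. Beyond constant factors, the seed and the noise do not cooperate. Either the seed already had the property with a margin, or the convex hull of its columns is too small to absorb the noise.
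3. Noise can ruin an optimal seed completely. For $m\le n^{1-\varepsilon}$, the order has, up to constants, at most one valley as a function of the noise level.
4. In the same range, the formula persists, up to polylogarithmic factors, for the heavy-tailed noise considered in [1].

**Null space properties.** Let $\rho\in(0,1)$ and $\tau>0$. A matrix $A\in\mathbb R^{m\times n}$ satisfies $\ell_2$-$\mathrm{RNSP}(s,\rho,\tau)$ if
$$\|v_S\|_2\le \frac{\rho}{\sqrt s}\|v_{\bar S}\|_1+\tau\|Av\|_2$$
for all $v\in\mathbb R^n$ and all $S\subseteq[n]$ with $|S|\le s$. This guarantees stable and robust recovery of $s$-sparse vectors by basis pursuit [7, Chapter 4]. For $m<n$ and $r\ge1$, put
$$\Delta(A):=\min\{\|v\|_1: Av=0,\ \|v\|_2=1\},\qquad \lambda_A(r):=\min\{\|Av\|_2:\|v\|_2=1,\ \|v\|_1\le r\}.$$
Any $m+1$ columns are dependent, so $1\le\Delta(A)\le\sqrt{m+1}$. Also, $\lambda_A(r)>0$ exactly when $r<\Delta(A)$. The following standard fact (compare [5, 12]) shows that, for fixed $\rho$, the quantity $\Delta(A)^2$ governs the attainable order.

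**Observation 1.1.** *If $\lambda_A\big((1+\rho^{-1})\sqrt s\big)\ge\tau^{-1}$, then $A$ satisfies $\ell_2$-$\mathrm{RNSP}(s,\rho,\tau)$. Conversely, if $A$ satisfies $\ell_2$-$\mathrm{RNSP}(s,\rho,\tau)$ for some $\rho$ and $\tau$, then $s\le2\Delta(A)^2$.*

*Proof.* A unit vector $v$ with $\|v_S\|_2>\rho\|v_{\bar S}\|_1/\sqrt s$ has $\|v\|_1\le(1+\rho^{-1})\sqrt s$, and hence $\tau\|Av\|_2\ge1\ge\|v_S\|_2$. For the converse, let $v$ attain $\Delta=\Delta(A)$ and let $S$ index its $s$ largest entries in absolute value. Then $\|v_S\|_2\le\Delta/\sqrt s$ and $\|v_{\bar S}\|_2^2\le\Delta\|v_S\|_2/\sqrt s\le\Delta^2/s$. ∎

Upper bounds on $\Delta(A)$ limit every decoder. Indeed, a decoder whose $\ell_2$-error is always at most $C/\sqrt s$ times the $\ell_1$-error of best $s$-term approximation must map $0$ to $0$, which forces $s\le C^2\Delta(A)^2$.

**Random sections of the cross-polytope.** The circumradius of $B_1^n\cap\ker A$ equals $1/\Delta(A)$. The theorem of Kashin [11] and of Garnaev and Gluskin [8] shows that $\Delta(G)^2$ has order $1+m/\log(en/m)$ for $m\le n/2$, and that no matrix does better. Diameters of uniformly random sections of general convex bodies have been studied extensively; see [9] and, for recent work, [10]. Upper bounds for kernels of matrices with i.i.d. rows appear in [15]. The kernel of $M+G$ belongs to neither model.

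**Smoothed analysis in compressed sensing.** Null space properties of unperturbed heavy-tailed matrices were established in [6, 13], and seeds with all entries equal were treated in [16]. For Gaussian noise and constant $\rho,\tau$, the main result of [1] says that
$$m\ge C\Big(s\log(en/s)+\min\big\{\|M\|_{\mathsf F,s}^2,\ \|M\|_\infty^2\,s\log n\big\}\Big)\tag{1.1}$$
suffices, where $\|M\|_{\mathsf F,s}$ is the largest Frobenius norm of $s$ columns of $M$. The criterion of Lecué and Mendelson [13, Theorem B] leads to sufficient conditions in terms of column norms. Sivakumar, Wu and Banerjee [17] bound restricted eigenvalues for Gaussian perturbations of adversarial rows of bounded norm. All of these conditions on the seed are sufficient ones. We know of no earlier criterion that is also necessary for each individual seed.

### 1.1 Our results

The main result is Theorem 1.6. We begin with an explicit consequence of it.

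**Notation.** Throughout, $G\in\mathbb R^{m\times n}$, $g\in\mathbb R^m$ and $h\in\mathbb R^n$ are independent and have i.i.d. $N(0,1)$ entries, and $n$ is sufficiently large. We write
$$\theta:=\sqrt{\log n},\qquad \ell:=\log(n/m),\qquad K(r,\eta):=\{v\in\mathbb R^n:\|v\|_1\le r,\ \|v\|_2\le\eta\}.$$
Recall that $\mathbb E\|g\|_\infty\le\mathbb E\|h\|_\infty\le2\theta$. The labels (A1)–(A6) refer to standard inequalities listed in Appendix A.

**Gaussian perturbations.** Define a norm on $\mathbb R^m$ by
$$\|y\|_M:=\min_{v\in\mathbb R^n}\Big(\|v\|_1+\frac{\|y-Mv\|_2}{\theta}\Big).$$
This is the optimal value of the square-root Lasso [2] with design $M$ and response $y$. Set
$$\alpha=\alpha(M):=\min_{\|x\|_2=1}\Big(\|x\|_1+\frac{\|Mx\|_2}{\theta}\Big),\qquad \beta=\beta(M):=\mathbb E\|g\|_M .$$

**Corollary 1.2.** *For every $\varepsilon\in(0,1)$ there are $c,C>0$ with the following property. Let $m\le n^{1-\varepsilon}$ and let $M\in\mathbb R^{m\times n}$ be arbitrary. With probability at least $1-12n^{-c(\alpha+\beta)^2}$,*
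$$c(\alpha+\beta)\le\Delta(M+G)\le C(\alpha+\beta),$$
*and the following both hold.*

- *If $s\le c\rho^2(\alpha+\beta)^2$, then $M+G$ satisfies $\ell_2$-$\mathrm{RNSP}(s,\rho,\tau)$ with $\tau=C/((\alpha+\beta)\theta)$.*
- *If $s>C(\alpha+\beta)^2$, then $M+G$ fails $\ell_2$-$\mathrm{RNSP}(s,\rho,\tau)$ for all $\rho$ and $\tau$.*

**Remark 1.3 (no cooperation).** Reaching order $s$ requires $\alpha=\Omega(\sqrt s)$ or $\beta=\Omega(\sqrt s)$. If $\alpha\ge2$, then $\lambda_M(\alpha/2)\ge\theta\alpha/2$, so the first alternative says that the seed already had the property, with a margin.

The parameter $\beta$ depends only on the symmetric convex hull $MB_1^n$ of the columns, and it decreases as the hull grows. A single repeated column forces $\alpha\le\sqrt2$. For such a seed only the hull matters, however good the remaining columns are.

Moreover, $\beta$ is easy to estimate. By (A1), the value $\|g\|_M$ of one convex program lies within $2$ of $\beta$ with probability at least $1-2n^{-2}$.

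**Remark 1.4 (one valley).** For noise of level $\sigma$ we have $\Delta(M+\sigma G)=\Delta(M/\sigma+G)$. As $\sigma$ grows from $0$ to $\infty$, the quantity $\alpha(M/\sigma)$ decreases from $\Delta(M)$ to $1$, while $\beta(M/\sigma)$ increases to $\mathbb E\|g\|_2/\theta$. Up to constants, the typical value of $\Delta(M+\sigma G)$ is thus the maximum of a decreasing function and an increasing one.

The valley can be as deep as possible. Take $M'\in\mathbb R^{(m-1)\times(n-1)}$ of full row rank with $\Delta(M')=\Omega(\sqrt m/\theta)$, scaled so that $M'B_1^{n-1}\supseteq\sqrt m\,B_2^{m-1}$. The block-diagonal seed $M=\operatorname{diag}(1,M')$ has $\Delta(M)=\Delta(M')$, which is of optimal order. Yet $\alpha,\beta\le2$, so $\Delta(M+G)=O(1)$ asymptotically almost surely (a.a.s.).

**Remark 1.5 (examples).** For all $u,y\in\mathbb R^m$,
$$\langle u,y\rangle\le\max\{\|M^{\mathsf T}u\|_\infty,\ \theta\|u\|_2\}\cdot\|y\|_M.\tag{1.2}$$
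If the columns of $M$ have norm at most $L\sqrt m$, then $u=y=g$ gives $\beta^2=\Omega\big(m/((1+L^2)\log n)\big)$. This recovers the order given by the entrywise criterion in (1.1).

Now consider two seeds with entries $\pm L$, which (1.1) cannot tell apart. Both have repeated columns.

- Let all entries equal $L$, with $m\ge2$. Taking $u$ to be the component of $g$ orthogonal to the columns gives $\beta=\Theta(\sqrt m/\theta)$. Hence a.a.s. $\Delta(M+G)^2=\Theta(1+m/\log n)$, for every $L$.
- Let $M=L\sqrt m\,[U|\cdots|U]$, where $\sqrt m\,U$ is a Hadamard matrix. Use (1.2) with $u=U\operatorname{sign}(U^{\mathsf T}g)$, together with $\|g\|_M\le\min\{\|g\|_2/\theta,\ \|U^{\mathsf T}g\|_1/(L\sqrt m)\}$. This gives a.a.s. $\Delta(M+G)^2=\Theta\big(1+m/(L^2+\log n)\big)$.

**The general formula.** For larger $m$, and for sharp constants, the fixed scale $\theta$ must be replaced by one adapted to the seed. For $\xi\in\{0,g\}$ let
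$$X_\xi(r,\eta):=\min_{v\in K(r,\eta)}\big(\|\xi+Mv\|_2-\langle h,v\rangle\big),\qquad \Phi_\xi(r,\eta):=\mathbb EX_\xi(r,\eta).$$
Write $\Phi_\xi(r):=\Phi_\xi(r,1)$ and $w(r):=-\Phi_0(r)\ge0$. The counterparts of $\alpha$ and $\beta$ are
$$a=a(M):=\inf\{r\ge1:\lambda_M(r)\le w(r)\},\qquad b=b(M):=\inf\{r>0:\Phi_g(r)\le0\}.$$
The functions $\lambda_M$ and $\Phi_g$ are non-increasing, $w$ is non-decreasing, and $1\le a\le\Delta(M)$.

**Theorem 1.6.** *For every $\varepsilon\in(0,1)$ there are $\delta,c>0$ with the following property. Let $m\le\delta n$ and let $M\in\mathbb R^{m\times n}$ be arbitrary. With probability at least $1-12\exp(-c(a+b)^2\ell)$,*
$$(1-\varepsilon)\max\{b,\ a-b\}\le\Delta(M+G)\le(1+\varepsilon)(2a+b),$$
*and $\lambda_{M+G}(r)\ge c(a+b)\sqrt\ell$ whenever $1\le r\le(1-\varepsilon)\max\{b,a-b\}$.*

**Remark 1.7.** Let $m=o(n)$. Since $2a+b\le5\max\{b,a-b\}$, the two bounds are within a factor $5+o(1)$ of each other for every seed. If $\Delta(M)=o(b)$, then a.a.s.
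$$\Delta(M+G)=(1+o(1))\,b(M).$$
By the upper bound, this covers every sequence of seeds for which $\Delta(M+G)/\Delta(M)\to\infty$ in probability.

**Heavy-tailed perturbations.** Following [1], a random variable $Y$ is *$(\kappa,\gamma,p_0)$-reasonable* if $(\mathbb E|Y|^p)^{1/p}\le\kappa p^\gamma$ for $1\le p\le p_0$.

**Theorem 1.8.** *For all $\varepsilon,\kappa,\gamma>0$ there is $C$ with the following property. Let $m\le n^{1-\varepsilon}$, let $M\in\mathbb R^{m\times n}$ be arbitrary, and let $R$ have independent, centred, $(\kappa,\gamma,\log(en))$-reasonable entries of variance one. With probability at least $1-7/n$,*
$$(\log n)^{-C}(\alpha+\beta)\le\Delta(M+R)\le(\log n)^{C}(\alpha+\beta).$$

The entries of $R$ need not be identically distributed, and non-zero means can be moved into the seed.

#### 1.1.1 Overarching argument

Gordon's comparison bounds $\Delta(M+G)$ from below through an auxiliary problem involving only $g$ and $h$. Its converse requires a convex feasible set, whereas $\Delta$ is a minimum over the sphere.

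The main step shows that the auxiliary problem has near-optimal solutions of small Euclidean norm, whatever the seed. A null vector of $M+G$ can therefore be sought in a small ball around one fixed unit vector, and this is a convex problem. The same fact lets us subtract the contribution of $g$ from a solution of the auxiliary problem without shortening that solution much. This separates $a$ from $b$.

#### 1.1.2 Our contribution

**Comparison with previous results.** Theorem 1.6 assumes nothing about the seed, and it supplies matching necessary and sufficient conditions. For non-Gaussian noise and small seeds, the sufficient condition of [1] is sharper than Theorem 1.8 by logarithmic factors. What Theorem 1.8 adds is a two-sided estimate for all seeds.

**Methods.** The comparison theorem is due to Gordon [9]. Its converse is due to Thrampoulidis, Oymak and Hassibi [19], who built on work of Stojnic (see [18]). The averaging in Lemma 5.1 is in the spirit of Maurey's empirical method. Correcting an approximate null vector at small $\ell_1$-cost is the idea behind the quotient property [20]. The ingredients specific to this paper are Proposition 3.2 and Lemmas 5.1 and 6.1, whose error terms do not depend on the size of the seed.

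## 2. The Gaussian min-max theorem

For a non-empty compact set $\mathcal C\subset\mathbb R^n$, put
$$Y(\mathcal C):=\min_{x\in\mathcal C}\Big(\big\|Mx+\|x\|_2\,g\big\|_2-\langle h,x\rangle\Big).$$

**Theorem 2.1** ([9]; [19, Theorem II.1 and (21)]). *For every $t>0$,*
$$\mathbb P\Big\{\min_{x\in\mathcal C}\|(M+G)x\|_2<t\Big\}\le2\,\mathbb P\{Y(\mathcal C)\le t\}.\tag{2.1}$$
*If $\mathcal C$ is convex, then also $\mathbb P\{\min_{x\in\mathcal C}\|(M+G)x\|_2>t\}\le2\,\mathbb P\{Y(\mathcal C)\ge t\}$.*

This is the cited result for $\min_{x\in\mathcal C}\max_{u\in B_2^m}(\langle u,Gx\rangle+\langle u,Mx\rangle)$. After replacing $h$ by $-h$, its auxiliary problem has value $\max\{Y(\mathcal C),0\}$. Letting $t\downarrow0$ gives, for convex $\mathcal C$,
$$\mathbb P\{\mathcal C\cap\ker(M+G)=\emptyset\}\le2\,\mathbb P\{Y(\mathcal C)>0\}.\tag{2.2}$$

## 3. Proof of the main result: Theorem 1.6

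### 3.1 Core ingredients

The first ingredient says that the kernel of any seed correlates well with $h$. Put
$$Z(r,\eta):=\max\{\langle h,z\rangle:z\in K(r,\eta)\cap\ker M\}.$$

**Proposition 3.1.** *If $\ell$ exceeds an absolute constant and $0<r\le\eta\sqrt{2m}$, then $\mathbb EZ(r,\eta)\ge r\sqrt\ell/4$.*

In particular, $\Phi_g(\sqrt{2m})\le\sqrt m-\sqrt{2m\ell}/4\le0$ for large $\ell$. Together with $a\le\Delta(M)$, this gives
$$a,b\le\sqrt{2m},\qquad\text{and}\qquad w(r)\ge r\sqrt\ell/4\quad\text{for }r\le\sqrt{2m}.\tag{3.1}$$

The second ingredient says that shrinking the Euclidean radius costs little on the scale $r\sqrt\ell$.

**Proposition 3.2.** *For $\xi\in\{0,g\}$, $r>0$ and $\eta\in(0,1]$,*
$$\Phi_\xi(r,\eta)\le\Phi_\xi(r)+16r/\eta^2+6.$$

The third says that below the level $a$, the seed dominates $h$ uniformly.

**Proposition 3.3.** *Let $\eta\in(0,1]$, let $\ell$ be sufficiently large in terms of $\eta$, and let $r\ge1$ satisfy $(1+\eta)r<a$. With probability at least $1-\exp(-\eta^2r^2\ell/2048)$, every unit vector $x$ with $\|x\|_1\le r$ satisfies*
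$$\|Mx\|_2-\langle h,x\rangle\ge\eta r\sqrt\ell/32.$$

Proposition 3.2 is proved in Section 4, and the other two in Section 5.

### 3.2 Proof of Theorem 1.6

Set
$$\Lambda:=a+b,\quad \eta:=\varepsilon/100,\quad t:=\eta\Lambda\sqrt\ell/1000,\quad r_a:=a+\eta\Lambda,\quad r_b:=b+\eta\Lambda.$$
By monotonicity, $\lambda_M(r_a)\le w(r_a)$ and $\Phi_g(r_b)\le0$. We take $\delta$ so small that $\ell$ is large in terms of $\eta$. Since $\Lambda\ge1$, Proposition 3.2 gives
$$\Phi_\xi(r,\eta)\le\Phi_\xi(r)+t\qquad(0<r\le2\Lambda).\tag{3.2}$$
By (3.1) and Proposition 3.1,
$$\mathbb EZ(\eta\Lambda,2\eta)\ge250t.\tag{3.3}$$
The variables $X_\xi$ and $Z$ used below are $\sqrt2$-Lipschitz in $(g,h)$. By (A1), a deviation of $t$ from the mean in a given direction has probability at most $p:=e^{-t^2/4}$.

**Upper bound.** Fix a unit vector $x_0$ with $\|x_0\|_1\le r_a$ and $\|Mx_0\|_2\le w(r_a)$. By (3.2) and (3.3), with probability at least $1-4p$ we have $\langle h,x_0\rangle\ge-t$ and there exist
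$$\begin{aligned}
v_a&\in K(r_a,\eta)&&\text{with}\quad\|Mv_a\|_2-\langle h,v_a\rangle\le-w(r_a)+2t,\\
v_b&\in K(r_b,\eta)&&\text{with}\quad\|g+Mv_b\|_2-\langle h,v_b\rangle\le2t,\\
z&\in K(\eta\Lambda,2\eta)\cap\ker M&&\text{with}\quad\langle h,z\rangle\ge10t.
\end{aligned}$$
For $\mu\in J:=[1-5\eta,1+5\eta]$, the vector $x(\mu):=x_0+v_a+z+\mu v_b$ lies in the deterministic convex set
$$\mathcal C:=\{x:\|x-x_0\|_2\le5\eta,\ \|x\|_1\le2a+b+10\eta\Lambda\}.$$
The continuous map $\mu\mapsto\|x(\mu)\|_2$ therefore sends $J$ into itself, and so it has a fixed point $\mu$. For $x=x(\mu)$, the triangle inequality yields
$$\big\|Mx+\|x\|_2g\big\|_2-\langle h,x\rangle\le(w(r_a)+t)+(-w(r_a)+2t)-10t+2\mu t<0.$$
By (2.2), the set $\mathcal C$ meets $\ker(M+G)$ with probability at least $1-8p$. In that event,
$$\Delta(M+G)\le\frac{1+10\eta}{1-5\eta}(2a+b)\le(1+\varepsilon)(2a+b).$$

**Lower bound.** Let $r:=\max\{b,a-b\}-10\eta\Lambda$. As $\Lambda\le3\max\{b,a-b\}$, we have $r\ge(1-\varepsilon)\max\{b,a-b\}$. If $r<1$ there is nothing to prove, so assume $r\ge1$ and let
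$$\mathcal S:=\{v:\|v\|_2=1,\ \|v\|_1\le r\}.$$
We claim that $\mathbb P\{Y(\mathcal S)\le t\}\le2p$. By (2.1), this gives $\lambda_{M+G}(r)\ge t$ with probability at least $1-4p$, which completes the proof.

*Case 1: $b\ge a-b$.* Here $r+\eta\Lambda<b$. Since $K(r,\eta)+K(\eta\Lambda,2\eta)\subseteq K(r+\eta\Lambda,1)$, inequalities (3.2) and (3.3) give
$$0<\Phi_g(r+\eta\Lambda)\le\Phi_g(r,\eta)-\mathbb EZ(\eta\Lambda,2\eta)\le\Phi_g(r)-249t.$$
The claim follows from $Y(\mathcal S)\ge X_g(r,1)$ and concentration.

*Case 2: $a-b>b$.* Put $r':=(a-9\eta\Lambda)/(1-\eta)$. Then $(1+\eta)r'<a$ and $r'\ge\max\{1,\Lambda/2\}$. So the conclusion of Proposition 3.3 holds for $r'$ with probability at least $1-p$.

The pairs $(g,-h)$ and $(g,h)$ have the same law. Hence, by (3.2), with probability at least $1-p$ there is $y\in K(r_b,\eta)$ with
$$\|g+My\|_2+\langle h,y\rangle\le2t.$$
Suppose both events occur. Given $v\in\mathcal S$, put $x:=v-y$. Then $\|x\|_2\ge1-\eta$ and $\|x\|_1\le a-9\eta\Lambda\le r'\|x\|_2$. Therefore
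$$\begin{aligned}\|g+Mv\|_2-\langle h,v\rangle&\ge\big(\|Mx\|_2-\langle h,x\rangle\big)-\big(\|g+My\|_2+\langle h,y\rangle\big)\\&\ge(1-\eta)\frac{\eta\Lambda\sqrt\ell}{64}-2t>t.\end{aligned}$$
This proves the claim. ∎

## 4. Short solutions: Proof of Proposition 3.2

The proof rests on the following consequence of the Gaussian Poincaré inequality.

**Lemma 4.1.** *Let $v:\mathbb R^N\to rB_1^n$ be odd and $L$-Lipschitz with respect to the Euclidean norms. Then $\mathbb E\|v\|_2^2\le4Lr$ under the standard Gaussian measure.*

*Proof.* Let $f_j:=\operatorname{sign}(v_j)(|v_j|-L)_+$. This function is odd, hence centred. It is $L$-Lipschitz, and its gradient vanishes almost everywhere on $\{|v_j|\le L\}$. By (A1) and Markov's inequality,
$$\mathbb Ef_j^2\le L^2\,\mathbb P\{|v_j|>L\}\le L\,\mathbb E|v_j|.$$
Also $(v_j-f_j)^2=\min\{|v_j|,L\}^2\le L|v_j|$. Thus $\mathbb Ev_j^2\le4L\,\mathbb E|v_j|$, and we sum over $j$. ∎

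*Proof of Proposition 3.2.* Put $\nu:=16r/\eta^2$. For $(y,h)\in\mathbb R^m\times\mathbb R^n$, consider
$$F(u,v):=\langle u,y+Mv\rangle-\langle h,v\rangle+\frac\nu2\|v\|_2^2-\frac\nu2\|u\|_2^2$$
on $B_2^m\times K(r,1)$. It is strongly concave in $u$ and strongly convex in $v$, so it has a unique saddle point $(u,v)$. By uniqueness, the saddle point is an odd function of $(y,h)$.

Let $(u',v')$ be the saddle point for $(y',h')$. The optimality conditions give
$$\langle M^{\mathsf T}u-h+\nu v,\ v'-v\rangle\ge0,\qquad\langle\nu u-y-Mv,\ u'-u\rangle\ge0,$$
and the same with primed and unprimed symbols exchanged. When the four inequalities are added, the terms containing $M$ cancel, leaving
$$\nu\big(\|u-u'\|_2^2+\|v-v'\|_2^2\big)\le\langle y-y',u-u'\rangle+\langle h-h',v-v'\rangle.$$
So $v$ is $\nu^{-1}$-Lipschitz in $(y,h)$.

Now take $y=\xi$. Lemma 4.1 gives $\mathbb E\|v\|_2^2\le\eta^2/4$, so $v\in K(r,\eta)$ with probability at least $3/4$. On $K(r,1)$, the function $x\mapsto\max_uF(u,x)$, which $v$ minimises, differs from $\|\xi+Mx\|_2-\langle h,x\rangle$ by at most $\nu/2$. Hence
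$$\mathbb P\{X_\xi(r,\eta)\le X_\xi(r,1)+\nu\}\ge3/4.$$
Both variables have variance at most $2$, so each is within $3$ of its mean with probability at least $7/9$. The three events intersect, and the proposition follows. ∎

## 5. Correlation with Gaussian noise

### 5.1 Proof of Proposition 3.1

Let $I$ index the $2m$ largest of the numbers $|h_j|$, and let $h^*:=\min_{j\in I}|h_j|$. Let $P$ be the orthogonal projection onto $\{z\in\ker M:\operatorname{supp}z\subseteq I\}$, a space of dimension at least $m$. Put $z:=P\operatorname{sign}(h)/(2m)$. Then $\|z\|_2\le(2m)^{-1/2}$ and $\|z\|_1\le1$, so $rz\in K(r,\eta)\cap\ker M$.

The projection $P$ depends only on the absolute values of the $h_j$, and these are independent of the signs. Hence
$$\mathbb E\langle h,z\rangle=\frac1{2m}\,\mathbb E\sum_{j\in I}|h_j|P_{jj}\ge\frac12\,\mathbb Eh^*.$$
For large $\ell$ we have $\mathbb P\{|h_1|\ge\sqrt\ell\}\ge8e^{-\ell}=8m/n$. By Chebyshev's inequality for the number of such coordinates, $h^*\ge\sqrt\ell$ with probability at least $1/2$. ∎

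### 5.2 Proof of Proposition 3.3

For $r,T>0$ let $V:=\{v\in K(r,1):\|Mv\|_2\le T\}$, and define the seminorm $N(y):=\max_{v\in V}\langle y,v\rangle$. The following lemma is proved in Section 5.3.

**Lemma 5.1.** *For every integer $k\ge1$,*
$$\mathbb EN(h)\le w(r)+T/\sqrt k+r\sqrt{2\log k}.$$

Take $T:=w((1+\eta)r)$. Since $(1+\eta)r<a$, the definition of $a$ and (3.1) give
$$r\sqrt\ell/4\le T<\lambda_M((1+\eta)r)\le\lambda_M(r).\tag{5.1}$$
The objective defining $X_0$ is positively homogeneous, and $(1+\eta)K(r,1/2)\subseteq K((1+\eta)r,1)$. Proposition 3.2 and $r\ge1$ therefore yield
$$T\ge-(1+\eta)\Phi_0(r,1/2)\ge(1+\eta)(w(r)-70r).$$
Hence $w(r)\le(1-\eta/2)T+70r$. Apply Lemma 5.1 with $k=\lceil64/\eta^2\rceil$. For large $\ell$, the first inequality in (5.1) gives
$$\mathbb EN(h)\le(1-3\eta/8)T+\big(70+\sqrt{2\log k}\big)r\le(1-\eta/4)T.$$
Since $N$ is $1$-Lipschitz, $N(h)\le(1-\eta/8)T$ holds with probability at least
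$$1-\exp(-\eta^2T^2/128)\ge1-\exp(-\eta^2r^2\ell/2048).$$
On this event, let $x$ be a unit vector with $\|x\|_1\le r$. By (5.1) we have $\|Mx\|_2>T$, so $Tx/\|Mx\|_2\in V$. It follows that $\langle h,x\rangle\le(1-\eta/8)\|Mx\|_2$, and thus
$$\|Mx\|_2-\langle h,x\rangle\ge\eta T/8\ge\eta r\sqrt\ell/32.\qquad∎$$

### 5.3 Proof of Lemma 5.1

Let $\zeta:=\sqrt{2\log k}$ and $h'_j:=\operatorname{sign}(h_j)(|h_j|-\zeta)_+$. Since $V\subseteq rB_1^n$, we have $N(h)\le N(h')+r\zeta$.

Independently of $h$, place each $j\in[n]$ independently and uniformly into one of $k$ classes $I_1,\dots,I_k$. For $x\ge0$,
$$\mathbb P\{|h'_j|>x\}=\mathbb P\{|h_j|>\zeta+x\}\le e^{-\zeta^2/2}\,\mathbb P\{|h_j|>x\}=\mathbb P\{|(h_{I_1})_j|>x\}.$$
Both $h'$ and $h_{I_1}$ have independent symmetric coordinates. Coupling the absolute values monotonically and applying the contraction principle (A2) gives $\mathbb EN(h')\le\mathbb EN(h_{I_1})$. Therefore
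$$\mathbb EN(h)\le\mathbb EN(h_{I_1})+r\zeta.\tag{5.2}$$

Let $v(y)$ be the maximiser of $\langle y,\cdot\rangle$ over $V$ with the least Euclidean norm. This is an odd function of $y$. Put $v_i:=v(h_{I_i})$ and $\bar v:=\frac1k\sum_iv_i\in V$. Given the partition, the $v_i$ are independent and centred, and $v_i$ is independent of the coordinates of $h$ outside $I_i$. Consequently,
$$\mathbb E\langle h,\bar v\rangle=\mathbb EN(h_{I_1}),\qquad\mathbb E\|M\bar v\|_2^2=\frac1{k^2}\sum_i\mathbb E\|Mv_i\|_2^2\le\frac{T^2}k.$$
Thus $w(r)\ge\mathbb E(\langle h,\bar v\rangle-\|M\bar v\|_2)\ge\mathbb EN(h_{I_1})-T/\sqrt k$. Combining this with (5.2) proves the lemma. ∎

## 6. The explicit formula: Proof of Corollary 1.2

The definition of $\beta$ places no Euclidean constraint on the fitting vector. The following lemma, proved in Section 6.1, shows that one can be imposed.

**Lemma 6.1.** *Let $r\ge8\beta$ and $\eta\in(0,1]$. Then the body*
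$$D(r,\eta):=MK(r,\eta)+(60\theta r/\eta)B_2^m$$
*contains $g$ with probability at least $5/8$.*

We have $\varepsilon\theta^2\le\ell\le\theta^2$. By Theorem 1.6, applied with $1/2$ in place of $\varepsilon$, and by Observation 1.1, it suffices to prove
$$(\alpha+\beta)/3\le a+b\le C(\alpha+\beta)/\sqrt\varepsilon.$$

**The first inequality.** If $r>a$, then $\lambda_M(r)\le w(r)\le2\theta r$, so $\alpha\le3r$. If $r>b$, then a minimiser $v$ for $X_g(r,1)$ satisfies $\mathbb E\|g+Mv\|_2\le\mathbb E\langle h,v\rangle\le2\theta r$, so $\beta\le3r$.

**The bound on $a$.** Let $r:=4\alpha/\sqrt\varepsilon$. If $r>\sqrt{2m}$, then $a\le r$ by (3.1). Otherwise (3.1) gives $\lambda_M(r)\le\theta\alpha\le r\sqrt\ell/4\le w(r)$, and again $a\le r$.

**The bound on $b$.** Let $r_0:=8(\alpha+\beta)$ and $r_1:=484r_0/\sqrt\varepsilon$. If $2r_1>\sqrt{2m}$, then $b\le2r_1$ by (3.1), so assume otherwise.

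Choose $v=v(g)\in K(r_0,1/2)$ minimising $\|g+Mv\|_2$. By Lemma 6.1, the minimum is at most $120\theta r_0$ with probability at least $5/8$. It has variance at most $1$, so its mean is at most $120\theta r_0+2\le121\theta r_0$. Also $\mathbb E\langle h,v\rangle=0$. Adding to $v$ a maximiser for $Z(r_1,1/2)$ and using Proposition 3.1, we obtain
$$\Phi_g(r_0+r_1)\le121\theta r_0-r_1\sqrt\ell/4\le0.$$
Hence $b\le r_0+r_1$. ∎

### 6.1 Proof of Lemma 6.1

For $\nu\ge0$ let
$$f(\nu):=\min_{\|v\|_1\le r}\big(\|g-Mv\|_2^2+\nu^2\|v\|_2^2\big),$$
and for $\nu>0$ let $v_\nu$ be the minimiser. The point $(Mv_\nu,\nu v_\nu)$ is the metric projection of $(g,0)$ onto a symmetric convex set. So $v_\nu$ is odd and $\nu^{-1}$-Lipschitz in $g$, and Lemma 4.1 gives $\mathbb E\|v_\nu\|_2^2\le4r/\nu$.

Since $f(2\nu)-f(\nu)\le3\nu^2\|v_\nu\|_2^2$, we get $\mathbb E(f(2\nu)-f(\nu))\le12r\nu$. Apply this at $\nu/2,\nu/4,\dots$ and sum. As $0\le f(\nu')-f(0)\le\nu'^2r^2$ for all $\nu'$, the sum telescopes to
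$$\mathbb E\big(f(\nu)-f(0)\big)\le12r\nu.$$

Take $\nu:=32r/\eta^2$. By Markov's inequality, each of the events
$$\|g\|_M\le r,\qquad\|v_\nu\|_2\le\eta,\qquad f(\nu)-f(0)\le96r\nu$$
fails with probability at most $1/8$. The first implies $f(0)\le\theta^2r^2$. When all three hold, $v_\nu\in K(r,\eta)$ and
$$\|g-Mv_\nu\|_2^2\le\theta^2r^2+3072r^2/\eta^2\le(60\theta r/\eta)^2.\qquad∎$$

## 7. Heavy-tailed noise: Proof of Theorem 1.8

We reduce the theorem to the case of bounded noise.

**Proposition 7.1.** *There are absolute constants $c,C>0$ with the following property. Let $R$ have independent centred entries of variance at least $1/2$, bounded in absolute value by $H\ge1$. Suppose that $H^2m\log n\le cn$. Then, for every $M$, with probability at least $1-6/n$,*
$$\frac{c(\alpha+\beta)}{H^8\theta^2}\le\Delta(M+R)\le CH^2\theta(\alpha+\beta).$$

*Proof of Theorem 1.8.* Let $H_0:=e^6\kappa\log^\gamma(en)$. By Markov's inequality, each entry of $R$ exceeds $H_0$ in absolute value with probability at most $n^{-6}$. Condition on the event that none does, which has probability at least $1-n^{-4}$.

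The entries remain independent. By the Cauchy–Schwarz inequality and the bound on fourth moments, their means are now $O(n^{-3})$ and their variances are $1-o(1)$. The matrix $E$ of these means satisfies $\|Ev\|_2\le\|v\|_1$ for all $v$. So replacing $M$ by $M+E$ changes $\alpha$ and $\beta$ by a factor of at most $2$. Apply Proposition 7.1 to the seed $M+E$ and the noise $R-E$, with $H=2H_0$. ∎

### 7.1 Two lemmas

From now on $R$ is as in Proposition 7.1. For $q\ge1$ write $|v|_q:=\|v\|_2+\|v\|_1/q$. The constants $C_0,C_1,C_2\ge1$ below are absolute.

**Lemma 7.2.** *Let $q\ge1$, and let $\|\cdot\|$ be a norm on $\mathbb R^m$ with $\mathbb E\|g\|\le1$ and $\|y\|\le\|y\|_2/(\theta q)$ for all $y$. With probability at least $1-2/n$, we have $\|Rv\|\le C_1H|v|_q$ for all $v$.*

*Proof.* By (A4), $\mathbb E\max_{v\in K(q,1)}\|Gv\|\le1+2\theta q/(\theta q)=3$. By (A2), the same expectation with $R$ in place of $G$ is $O(H)$. The maximum is a convex $\theta^{-1}$-Lipschitz function of $R$. By (A6) it is at most $C_1H$ with probability at least $1-2/n$. Finally, $v/|v|_q\in K(q,1)$ for $v\neq0$. ∎

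**Lemma 7.3.** *Let $q\ge C_2H(\beta+1)$. With probability at least $1-2/n$, for every $v\in\mathbb R^n$ there is $v'\in\mathbb R^n$ with*
$$|v'|_q\le|v|_q/4,\qquad\|Rv+Mv'\|_2\le C_2H\theta q\,|v|_q.$$

*Proof.* Let $C_0$ be as in (A3). Put $\eta:=1/(8C_0C_1H)$, $r:=\eta q/60$ and $C_2:=3840C_0C_1$. Then $r\ge8\beta$, and
$$D:=D(r,\eta)=MK(r,\eta)+\theta qB_2^m.$$
By Lemma 6.1 and (A3), the norm with unit ball $C_0D$ satisfies the hypotheses of Lemma 7.2. So, with the stated probability, $-Rv\in\frac{|v|_q}{8\eta}D$ for all $v$. Every $y\in K(r,\eta)$ has $|y|_q\le2\eta$, and both inequalities follow. ∎

### 7.2 Proof of Proposition 7.1

**Step 1: a lower bound through $\beta$.** Let $r:=c_1\beta/(H^6\theta^2)$, where $c_1$ is a small absolute constant. We show that $\Delta(M+R)\ge r$ with probability at least $1-4/n$. We may assume $r\ge1$, and then $\beta\ge1$.

Fix a unit vector $v$. The coordinates $Y_i$ of $Rv$ are independent and centred, with $\mathbb EY_i^2\ge1/2$ and $\mathbb EY_i^4\le3H^4$. Hölder's inequality gives $\mathbb E|Y_i|\ge1/(5H^2)$. Let $\chi\in\{\pm1\}^m$ be a uniform sign vector. Symmetrisation, Jensen's inequality and contraction give
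$$\mathbb E\|Rv\|_M\ge\frac{\mathbb E\|\chi\|_M}{10H^2},\qquad\beta\le\mathbb E\|g\|_\infty\cdot\mathbb E\|\chi\|_M\le2\theta\,\mathbb E\|\chi\|_M.$$
Thus $\mathbb E\|Rv\|_M\ge4u$, where $u:=\beta/(80H^2\theta)$. The function $R\mapsto\|Rv\|_M$ is convex and $\theta^{-1}$-Lipschitz, so (A6) yields
$$\mathbb P\{\|Rv\|_M\le2u\}\le2\exp(-c_2\beta^2/H^6)$$
for an absolute constant $c_2>0$.

Let $\zeta:=u/(2C_1H\beta)$. By (A5), the set $\mathcal S$ of unit vectors in $rB_1^n$ contains a $\zeta$-net whose cardinality has logarithm
$$O(r^2\theta^2/\zeta^2)=O(c_1^2\beta^2/H^6).$$
Since $r\ge1$, we have $\beta^2/H^6\ge\theta^2/c_1^2$. For small $c_1$, a union bound therefore shows that $\|Rv\|_M>2u$ on the whole net with probability at least $1-2/n$.

Apply Lemma 7.2 to the norm $\|\cdot\|_M/\beta$ with $q=\beta$. On both events, and for small $c_1$, every $v\in\mathcal S$ satisfies
$$\|Rv\|_M\ge2u-C_1H(\beta\zeta+2r)\ge u>r\ge\|Mv\|_M.$$
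Hence $(M+R)v\ne0$ for all $v\in\mathcal S$.

**Step 2: a lower bound through $\alpha$.** Let $q:=\alpha/(16C_2H)$. If $q<C_2H(\beta+1)$, then $\alpha+\beta=O(H^2(\beta+1))$. In that case the lower bound of the proposition follows from Step 1 and $\Delta(M+R)\ge1$.

Otherwise Lemma 7.3 applies, and we work on its event. Suppose that $v$ is a unit null vector of $M+R$ with $\|v\|_1\le q$. Then $|v|_q\le2$. The vector $x:=v-v'$ satisfies $\|x\|_2\ge1/2$, $\|x\|_1\le2q$ and $Mx=-(Rv+Mv')$. Therefore
$$\alpha/2\le\|x\|_1+\|Mx\|_2/\theta\le2q+2C_2Hq\le\alpha/4,$$
a contradiction. So $\Delta(M+R)>q$, which suffices because $\alpha\ge\beta$ in this case.

In either case, the lower bound fails with probability at most $4/n$. Enlarging $C_1$ (and with it $C_2$) reduces the failure probability in Lemmas 7.2 and 7.3 to $1/n$, which we assume in the last step.

**Step 3: the upper bound.** Apply Lemma 7.3 with $q:=C_2H(\alpha+\beta)$. Let $x_0$ be a unit vector attaining $\alpha$, and define $x_{i+1}:=x_i'$. Then $|x_i|_q\le2\cdot4^{-i}$. The sum $x:=\sum_{i\ge0}x_i$ satisfies $\|x\|_2\ge1/3$, $\|x\|_1\le2q$ and
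$$\|(M+R)x\|_2=\Big\|Mx_0+\sum_{i\ge0}(Rx_i+Mx_{i+1})\Big\|_2\le4C_2H\theta q.\tag{7.1}$$

It remains to remove this residual. Let $P$ be the orthogonal projection onto $\ker M$. For a fixed unit vector $y\in\mathbb R^m$,
$$\mathbb E\|PR^{\mathsf T}y\|_2^2\ge(n-m)/2\ge n/4.$$
By (A6), the variable $\|PR^{\mathsf T}y\|_2$ has variance $O(H^2)$. So its mean is at least $\sqrt n/3$, and it falls below $\sqrt n/4$ with probability at most $2e^{-c_3n/H^2}$, for an absolute constant $c_3>0$.

The unit sphere of $\mathbb R^m$ has a $(8H\sqrt m)^{-1}$-net of size at most $n^m$, and the operator norm of $R$ is at most $H\sqrt{mn}$. Since $H^2m\log n\le cn$, with probability at least $1-1/n$ we have $\|PR^{\mathsf T}y\|_2\ge\sqrt n/8$ for all unit vectors $y$.

On this event, (7.1) provides $z\in\ker M$ with $Rz=-(M+R)x$ and $\|z\|_2\le Q/\sqrt n$, where $Q:=32C_2H\theta q$. In particular $\|z\|_1\le Q$ and $x+z\in\ker(M+R)$. If $Q\le\sqrt n/6$, then $\|x+z\|_2\ge1/6$, so $\Delta(M+R)\le6(2q+Q)$. Otherwise $\Delta(M+R)\le\sqrt n\le6Q$. Both bounds are $O(H^2\theta(\alpha+\beta))$. ∎

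## 8. Concluding remarks and further research

Theorem 1.6 identifies the seeds that Gaussian noise mends, and it gives the asymptotic value of $\Delta(M+G)$ whenever the improvement exceeds a constant factor. Three questions remain.

First, when $a$ is not negligible compared with $b$, our bounds differ by a factor of up to $5$. We do not know the asymptotic value of $\Delta(M+G)$ in that regime.

Second, we have not optimised the logarithms in Theorem 1.8. It would be interesting to find a formula accurate to a constant factor for random signs. Such a formula may depend on the law of the noise.

Third, our sufficient conditions imply exact recovery by basis pursuit, but our necessary conditions concern the $\ell_2$-robust property. We leave open the seed-by-seed characterisation of the weaker, plain null space property.

## References

1. E. Aigner-Horev, D. Hefetz and M. Trushkin, *Smoothed analysis in compressed sensing*, arXiv:2505.05188.
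2. A. Belloni, V. Chernozhukov and L. Wang, *Square-root lasso: pivotal recovery of sparse signals via conic programming*, Biometrika 98 (2011).
3. T. Bohman, A. Frieze and R. Martin, *How many random edges make a dense graph Hamiltonian?*, Random Structures Algorithms 22 (2003).
4. S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
5. A. Cohen, W. Dahmen and R. DeVore, *Compressed sensing and best $k$-term approximation*, J. Amer. Math. Soc. 22 (2009).
6. S. Dirksen, G. Lecué and H. Rauhut, *On the gap between restricted isometry properties and sparse recovery conditions*, IEEE Trans. Inform. Theory 64 (2018).
7. S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.
8. A. Garnaev and E. Gluskin, *The widths of a Euclidean ball*, Dokl. Akad. Nauk SSSR 277 (1984).
9. Y. Gordon, *On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$*, Lecture Notes in Math. 1317, Springer, 1988.
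10. O. Guédon, A. E. Litvak, K. Tatarko and B.-H. Vritsiou, *On random diameters of convex bodies*, arXiv:2609.24131.
11. B. Kashin, *Diameters of some finite-dimensional sets and classes of smooth functions*, Izv. Akad. Nauk SSSR Ser. Mat. 41 (1977).
12. B. Kashin and V. Temlyakov, *A remark on compressed sensing*, Math. Notes 82 (2007).
13. G. Lecué and S. Mendelson, *Sparse recovery under weak moment assumptions*, J. Eur. Math. Soc. 19 (2017).
14. M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.
15. S. Mendelson, *A remark on the diameter of random sections of convex bodies*, arXiv:1312.3608.
16. Y. Shadmi, P. Jung and G. Caire, *Sparse non-negative recovery from biased subgaussian measurements using NNLS*, preprint, 2019.
17. V. Sivakumar, Z. S. Wu and A. Banerjee, *Structured linear contextual bandits: a sharp and geometric smoothed analysis*, arXiv:2002.11332.
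18. M. Stojnic, *Meshes that trap random subspaces*, arXiv:1304.0003.
19. C. Thrampoulidis, S. Oymak and B. Hassibi, *The Gaussian min-max theorem in the presence of convexity*, arXiv:1408.4837. See also their *Regularized linear regression: a precise analysis of the estimation error*, COLT 2015.
20. P. Wojtaszczyk, *Stability and instance optimality for Gaussian measurements in compressed sensing*, Found. Comput. Math. 10 (2010).

## Appendix A. Standard inequalities

The following facts can be found in [4, 14].

**(A1) Gaussian concentration and the Poincaré inequality.** If $f$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\mathbb P\{f\ge\mathbb Ef+t\}\le e^{-t^2/(2L^2)}$ for $t>0$, and $\operatorname{Var}f\le\mathbb E\|\nabla f\|_2^2$.

**(A2) Contraction and symmetrisation.** Let $N$ be a seminorm and let $\chi_i$ be independent uniform signs. If $|x_i|\le|y_i|$ for all $i$, then $\mathbb EN((\chi_ix_i)_i)\le\mathbb EN((\chi_iy_i)_i)$. If $Y$ is independent of the signs and has independent centred coordinates, then $\mathbb EN(Y)$ and $\mathbb EN((\chi_iY_i)_i)$ are within a factor $2$ of each other. Also, $\mathbb EN(\chi)$ is at most $\sqrt{\pi/2}$ times the mean of $N$ at a standard Gaussian vector.

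**(A3) Borell's lemma.** There is an absolute constant $C_0\ge1$ such that every norm with $\mathbb P\{\|g\|\le1\}\ge5/8$ satisfies $\mathbb E\|g\|\le C_0$.

**(A4) The Chevet–Gordon inequality.** If $V\subseteq B_2^n$ is compact and a norm on $\mathbb R^m$ satisfies $\|y\|\le L\|y\|_2$, then
$$\mathbb E\max_{v\in V}\|Gv\|\le\mathbb E\|g\|+L\,\mathbb E\max_{v\in V}\langle h,v\rangle.$$

**(A5) Sudakov's inequality.** A compact set $V\subset\mathbb R^n$ contains a Euclidean $\zeta$-net $\mathcal N$ with $\log|\mathcal N|\le C\zeta^{-2}\big(\mathbb E\max_{v\in V}\langle h,v\rangle\big)^2$, where $C$ is absolute.

**(A6) Talagrand's inequality.** If $f$ is a convex $L$-Lipschitz function of independent variables with values in $[-H,H]$, then $\mathbb P\{|f-\mathbb Ef|\ge t\}\le2\exp\big(-ct^2/(LH)^2\big)$ for $t>0$, where $c>0$ is absolute.
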